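# Which Linear Codes Become Good Insertion-Deletion Codes under Random Coordinate Orderings

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear codes of length $n$ and Hamming distance $\Omega(n)$, over arbitrary finite fields, we give a necessary and sufficient condition for almost all coordinate orderings to have insdel distance $\Omega(n)$. As a consequence, for fixed $\eta>0$ and large $n$, almost all orderings of any $[n,k,d_H]_q$ code with $\frac{q}{q-1}d_H\ge \frac{k^2}{n-k}+\eta n$ correct a linear number of insertions and deletions. Over growing fields this threshold is asymptotically best possible, even if the best ordering may be chosen.

## I. Introduction

Codes correcting insertions and deletions go back to Levenshtein [1]. Over large alphabets, synchronization strings give nonlinear codes with an almost optimal tradeoff between rate and distance [2]. Much less is known about how a given linear code behaves under these errors.

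Let $C\subset{\bf F}_q^n$ be a nonzero linear $[n,k]_q$ code with rate $R=k/n$ and minimum Hamming distance $d_H$. For $S\subset[n]=\{1,\dots,n\}$, let $C|_S$ be the projection of $C$ to $S$ and $C(S)$ the subcode supported in $S$. Two words whose longest common subsequence has length $l$ are at insdel distance $2(n-l)$. The minimum over distinct codewords is $d_{insdel}(C)$, and $d_{insdel}\le 2d_H$. An *ordering* is a permutation $\sigma$ of $[n]$, and $C^\sigma$ is the code with coordinate $\sigma(i)$ in position $i$.

A linear code correcting one deletion has rate at most $1/2$ [3]. Cheng, Guruswami, Haeupler and Li [4] extended this to the half-Singleton bound. They also showed that random linear codes of any fixed smaller rate have linear insdel distance, and constructed good codes by inserting zero coordinates; see [5] for improved constructions. Reed-Solomon and algebraic-geometric codes with suitably chosen or random evaluation points attain or approach the half-Singleton bound [6], [7], [8]. In all these works the code itself is designed or sampled.

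Chen [9] studied a fixed code under changes of its ordering. He proved upper bounds from information free coordinate sets, and showed that a natural ordering of Reed-Muller codes can be very poor. His third open problem asks whether a given binary linear code can be ordered so that its Hamming distance yields a lower bound on its insdel distance. Beelen et al. [10] found good orderings of full-length Reed-Solomon codes of small dimension. The closest work to ours is that of Liu, Tang and Zhou [11], who bound the insdel distance of general linear codes under random orderings. Their asymptotic bounds are strong, but concern large alphabets and low rates.

In this paper we decide which codes with $d_H=\Omega(n)$ have insdel distance $\Omega(n)$ in almost all orderings. The answer is given by an ordering-free invariant, the *excess*, which compares numbers of unknowns and equations.

- Up to $O(n^{5/6})$, the excess is the expected dimension of the largest space of single-deletion collisions in a random ordering (Theorem 2.1).
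- If $d_H=\Omega(n)$, almost all orderings have linear insdel distance if and only if the excess is $o(n)$ after a small random puncturing (Theorem 2.3).
- This condition holds whenever the rate is below the erasure threshold (Theorem 3.1). In particular it holds whenever the limiting rate and relative Hamming distance satisfy
$$\frac{q}{q-1}\,\delta>\frac{R^2}{1-R}$$
(Theorem 3.2). This answers Chen's question affirmatively for all binary families with $\delta>R^2/(2-2R)$.
- Over growing fields, every point with $0<\delta<R^2/(1-R)$ and $\delta\le1-R$ is attained by codes having no good ordering at all (Corollary 4.1).

The orderings are random, our constants are small, and we give no efficient decoder.

The proof of Theorem 2.1 uses the interpolation method, as in [12], and the Hamilton-Jacobi viewpoint of Mourrat [13]. The resulting formula is analogous to the rank formula for sparse random matrices [14], but here the code is arbitrary. The decomposition of an alignment into paths appears in [10], [11], and exposing random coordinates one at a time to gain rank is used in [7].

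## II. Main results

Constants in $O(\cdot)$ and $\Omega(\cdot)$ in the proofs are absolute, and in particular independent of the field. A random subset *of density* $x$ contains each element independently with probability $x$.

For $W\subset[n]$ put
$$P_W=\{({\bf a}|_W,{\bf b}|_W):\ {\bf a},{\bf b}\in C,\ {\bf a}-{\bf b}\in C(W)\}.$$
This space is invariant under exchanging its two components, and has dimension $\dim C|_W+\dim C(W)$. For any space $P$ of pairs, let $P(X,Y)$ be the subspace in which the first component is supported in $X$ and the second in $Y$.

**Definition 2.1.** The *excess* of $C$ is
$$\operatorname{ex}(C)=\max_{0\le w,x\le1}\ \big(\mathbb E\dim P_W(X,Y)-wx^2n\big),$$
where $W\subset[n]$ has density $w$, and $X,Y$ are independent subsets of $W$ of density $x$. We also put $\operatorname{ex}_\varepsilon(C)=\mathbb E\operatorname{ex}(C|_{[n]\setminus T})$, where $T$ has density $\varepsilon$.

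The excess is nonnegative and does not depend on the ordering.

For an interval $I$ of positions, let $\nu_I(C)$ be the dimension of
$$\{({\bf a},{\bf b})\in P_I:\ a_i=b_{i+1}\text{ whenever }i,i+1\in I\},$$
and let $\nu(C)=\max_I\nu_I(C)$. Each pair in this space extends to two codewords with a common subsequence of length $n-1$. Pairs with ${\bf a}={\bf b}$ are constant on $I$. Therefore
$$\nu(C)\ge2\quad\Longrightarrow\quad d_{insdel}(C)=2.\tag{1}$$
Taking $I=[n]$ recovers the rate bound of [3]. Taking an information free interval which supports a nonzero codeword recovers the case $t=0$ of [9, Theorem 2.1].

We use the bounded differences inequality [15]. Suppose that $g$ is a function of one or two independent uniform permutations of at most $n$ objects, and that a transposition changes $g$ by $O(1)$. Then
$$\Pr(|g-\mathbb Eg|\ge\lambda)\le2\exp(-\Omega(\lambda^2/n)).\tag{2}$$
The same holds for a function of $n$ independent variables, each of which affects it by $O(1)$.

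The dimensions defined above have this property, even after puncturing a set $T$. Indeed, each is the dimension of the solution space in $C\times C$ of a system in which every coordinate occurs in at most two equations, minus $\dim C([n]\setminus W)+\dim C(T)$. Changing the role of one coordinate changes each term by $O(1)$. By adding or removing random elements, we may also replace sets of given densities by uniform sets of the corresponding rounded sizes. This changes expectations by $O(\sqrt n)$.

**Lemma 2.1.** *Let $P\subset{\bf F}_q^m\times{\bf F}_q^m$ be a subspace invariant under exchanging the two components. Let $\varphi(i)=\mathbb E\dim P(X,Y)$, where $X,Y$ are independent uniform $i$-subsets of $[m]$. For a uniform permutation $\pi$ of $[m]$,*
$$\mathbb E\dim\{({\bf a},{\bf b})\in P: a_s=b_{\pi(s)}\text{ for all }s\}=\max_{0\le i\le m}\Big(\varphi(i)-\frac{i^2}{m}\Big)+O(m^{5/6}).$$

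*Proof.* We impose the equations in batches, and show that a maximum of the above form is almost unchanged by each batch. We may assume that $m$ is large.

*Step 1: the intermediate spaces.* Take independent uniform permutations $l,r$ of $[m]$, and write $a'_s=a_{l(s)}$, $b'_s=b_{r(s)}$. Let $V(h,i,j)\subset P$ be defined by
$$a'_s=b'_s\ \ (s\le h),\qquad a'_s=0\ \ (s>h+i),\qquad b'_s=0\ \ (s>h+j).$$
Thus $i$ left and $j$ right coordinates are unconstrained. Put $N(h,i)=\mathbb E\dim V(h,i,i)$. Then $N(0,i)=\varphi(i)$, and we want $N(m,0)$.

Call a coordinate *live* on a space if it is not identically zero there. Let $\alpha(h,i,j)$ be the probability that a specified unconstrained left coordinate is live on $V(h,i,j)$. It is nondecreasing in $i$ and $j$. By the symmetry of $P$, the corresponding probability on the right is $\alpha(h,j,i)$. Releasing a left and then a right coordinate gives
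$$N(h,i+1)-N(h,i)=\alpha(h,i+1,i)+\alpha(h,i+1,i+1).\tag{3}$$
Hence $N(h,\cdot)$ is convex, with increments in $[0,2]$.

*Step 2: one batch.* Let $B\ge1$ and $h+i+2B\le m$. Put
$$D=N(h,i+B)-N(h,i),\qquad D'=N(h,i+2B)-N(h,i+B).$$
We claim that
$$N(h+B,i)-N(h,i)=\frac{D^2}{4B}+O(D'-D+\sqrt m),\tag{4}$$
and that the left side lies in $[0,B]$.

Let $S=\{h+i+1,\dots,h+i+B\}$, and let $Q$ be the projection of $V(h,i+B,i+B)$ to the coordinates $(a'_s,b'_s)_{s\in S}$. The kernel is $V(h,i,i)$, so $\mathbb E\dim Q=D$. Let $A_1,A_2$ be the numbers of live left and right coordinates of $Q$. In the coordinate subspace on these coordinates, $Q$ has codimension $\Delta=A_1+A_2-\dim Q$. By (3) and monotonicity,
$$\mathbb EA_1=\mathbb EA_2=B\,\alpha(h,i+B,i+B)\le D'/2.$$
Consequently $\mathbb E\Delta\le D'-D$ and $\mathbb EA_1=(D+\mathbb E\Delta)/2$.

The subspace of $Q$ with zero right component has dimension
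$$\dim V(h,i+B,i)-\dim V(h,i,i).$$
This number lies between $A_1-\Delta$ and $A_1$. By (2), its mean absolute deviation is $O(\sqrt m)$. The same holds on the right, so
$$\mathbb E|A_1-D/2|+\mathbb E|A_2-D/2|=O(D'-D+\sqrt m).\tag{5}$$

Now impose $a'_s=b'_s$, $s\in S$, on $V(h,i+B,i+B)$. The resulting space is distributed as $V(h+B,i,i)$. Let $Z$ count the $s\in S$ for which both coordinates are live on $Q$. The dimension of the resulting space exceeds $\dim V(h,i,i)$ by a nonnegative number between $Z-\Delta$ and $Z$.

Permuting the values $r(s)$, $s\in S$, leaves $V(h,i+B,i+B)$ unchanged. Thus $\mathbb EZ=\mathbb E(A_1A_2)/B$. Since $A_1,A_2,D/2\in[0,B]$, (5) proves the claim.

*Step 3: following the maximum.* Set $B=\lceil m^{2/3}\rceil$, $M=\lfloor m/B\rfloor$ and $g_s(j)=N(sB,jB)/B$ for $0\le j\le M-s$. Extend $g_s$ to a convex function on $\mathbb Z$, with slope $0$ on the left and slope $2$ on the right. For $0\le s\le M-3$ put
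$$\Lambda_s=M-2-s,\qquad \psi_s(j)=g_s(j)-j^2/\Lambda_s,\qquad \mu_s=\max_{j\in\mathbb Z}\psi_s(j).$$
The slopes of $g_s$ lie in $[0,2]$, so the maximum is attained in $[0,\Lambda_s]$.

Fix $s\le M-4$ and write $\Lambda=\Lambda_s$. For $0\le j\le\Lambda$,
$$\psi_{s+1}(j)-\psi_s(j)=g_{s+1}(j)-g_s(j)-\frac{j^2}{\Lambda(\Lambda-1)}\in[-2,1].\tag{6}$$
Let $j\in[0,\Lambda]$ maximize either $\psi_s$ or $\psi_{s+1}$. By (6), $\psi_s(j)\ge\mu_s-3$. Hence for all integers $z$,
$$g_s(j+z)-g_s(j)\le(2jz+z^2)/\Lambda+3.\tag{7}$$

Put $G=g_s(j+1)-g_s(j)$, $G'=g_s(j+2)-g_s(j+1)$ and $z=\lceil\sqrt\Lambda\rceil$. Convexity and monotonicity give
$$zG\ge g_s(j)-g_s(j-z),\qquad (z-1)G'\le g_s(j+z)-g_s(j).$$
Applying (7) to $\pm z$, we obtain
$$2j/\Lambda-O(\Lambda^{-1/2})\le G\le G'\le2j/\Lambda+O(\Lambda^{-1/2}).$$
By (4), the difference in (6) is therefore $O(\Lambda^{-1/2}+\sqrt m/B)$ at both maximizers. The same bound follows for $|\mu_{s+1}-\mu_s|$. Summing over $s$,
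$$B|\mu_{M-3}-\mu_0|=O(B\sqrt M+M\sqrt m)=O(m^{5/6}).$$
Finally, $B\mu_{M-3}=N(m,0)+O(B)$ and $B\mu_0=\max_i(\varphi(i)-i^2/m)+O(B)$. ∎

**Theorem 2.1.** *For every linear code $C$ of length $n$ and a uniform ordering $\sigma$,*
$$\mathbb E\,\nu(C^\sigma)=\operatorname{ex}(C)+O(n^{5/6}).$$
*Moreover $\nu(C^\sigma)$ satisfies the concentration inequality (2).*

*Proof.* Fix an interval $I$ of $m$ positions and condition on $W=\sigma(I)$. The elements of $W$ appear in uniform order. Cut this list before each left-to-right maximum, and close each piece into a cycle. This standard bijection gives a uniform permutation of $W$, whose expected number of cycles is at most $1+\ln m$. It changes at most two equations per cycle. Lemma 2.1 gives
$$\mathbb E(\nu_I(C^\sigma)\mid W)=\max_i(\varphi_W(i)-i^2/m)+O(n^{5/6}),$$
where $\varphi_W$ is the function $\varphi$ of the space $P_W$.

Each $\varphi_W(i)$ and each $\nu_I(C^\sigma)$ satisfies (2). We may therefore interchange expectation with the maximum over $i$, and then with the maximum over $I$, at a cost of $O(\sqrt{n\log n})$. Thus
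$$\mathbb E\nu(C^\sigma)=\max_{m,i}\big(\mathbb E_{|W|=m}\,\varphi_W(i)-i^2/m\big)+O(n^{5/6}).$$
Passing from sizes to densities turns this maximum into $\operatorname{ex}(C)+O(\sqrt n)$. A maximum of functions with bounded differences again has bounded differences, which gives the last assertion. ∎

By (1), if the excess is a fixed positive fraction of $n$, almost every ordering fails on a single deletion. The next theorem gives the converse direction.

**Theorem 2.2.** *For $0<\varepsilon<\delta\le1$ there are $\gamma,c>0$ and $n_0$, independent of the field, with the following property. If $C$ is a linear code of length $n\ge n_0$ with $d_H\ge\delta n$ and $\operatorname{ex}_\varepsilon(C)\le\gamma n$, then $d_{insdel}(C^\sigma)\ge cn$ for all but an $\exp(-cn)$ fraction of the orderings.*

*Proof.* We reserve a small part of each alignment. Theorem 2.1 shows that the other equations leave a space of small dimension, and the reserved equations then eliminate it. Put
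$$t=\lfloor\varepsilon n\rfloor,\quad \ell=\lfloor t/3\rfloor,\quad \theta=\delta/21,\quad\beta=\varepsilon\theta/100,\quad\gamma=\beta\theta/10 .$$
Fix $1\le e\le\gamma n$ and increasing sequences $(i_s),(j_s)$ of $n-e$ positions. We bound the probability that distinct ${\bf a},{\bf b}\in C$ satisfy
$$a_{\sigma(i_s)}=b_{\sigma(j_s)}\quad\text{for all }s.\tag{8}$$

*Step 1: the graph of the equations.* Draw the arcs $i_s\to j_s$. An increasing permutation of a finite set is the identity, so every cycle is a loop. The other components are exactly $e$ paths, counting isolated vertices.

In *Case 1* there are at least $\beta n$ loops. In *Case 2* there are fewer; we then discard their equations and treat them as one-vertex paths. The number $h$ of paths is at most $\gamma n$ in Case 1 and at most $(\gamma+\beta)n$ in Case 2.

Since $\sigma$ is uniform, we may renumber the positions so that the paths are intervals with arcs $i\to i+1$, together filling $[1,m]$. The remaining positions are loops. In Case 2, $m=n$.

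A solution has at least $\delta n$ disagreements, all in positions of $[1,m]$. So we may assume $m\ge\delta n>t$. Cover $[1,m]$ by at most $2n/\ell$ subintervals of length $\ell$. One of them, $J$, contains at least $\delta\ell/2$ disagreements. It suffices to bound the probability for each fixed $J$.

*Step 2: the reserved equations.* We choose equations on pairwise disjoint positions, called *tests*, in an interval $J'$ disjoint from $J$.

In Case 1, let $J'$ consist of the last $N=\lceil\beta n\rceil$ positions, and take their loops. In Case 2, let $J'$ have length $\ell$, split it into consecutive pairs, and take the pairs which are arcs. Their number is $N\ge\lfloor\ell/2\rfloor-h\ge\varepsilon n/7$.

By adding an initial segment of $[n]$, enlarge $J\cup J'$ to a set $T$ of exactly $t$ positions. It is a union of at most three intervals.

*Step 3: the other equations.* Reveal $\sigma$ outside $T$. This determines the ordered code $C'$ obtained from $C^\sigma$ by puncturing $T$. By Theorem 2.1, $\mathbb E\nu(C')\le\gamma n+O(n^{5/6})$. By (2), we may assume $\nu(C')\le3\gamma n$, except with probability $\exp(-\Omega(\gamma^2n))$.

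Let $V\subset C\times C$ be the solution space of the retained equations which avoid $T$. The set $I=[1,m]\setminus T$ is an interval of positions of $C'$. The restriction of $V$ to $I$ lies in the space $P_I$ of $C'$, and satisfies all but at most $h+3$ of the equations defining $\nu_I(C')$. Its dimension is therefore at most $3\gamma n+h+3$.

Since $t<d_H$, a codeword is determined by its entries outside $\sigma(T)$. In Case 1, the restriction to $I$ thus determines ${\bf a}-{\bf b}$, and we put
$$V_0=\{({\bf a}-{\bf b},{\bf 0}):({\bf a},{\bf b})\in V\},\qquad \dim V_0\le5\gamma n.$$
In Case 2 it determines both words, and we put $V_0=V$, with $\dim V_0\le2\beta n$.

In both cases $\dim V_0\le\theta N/2$. A solution of the kind fixed in Step 1 gives a pair in $V_0$ which passes all tests and has at least $\delta\ell/2$ disagreements in $\sigma(J)$.

*Step 4: performing the tests.* Reveal $\sigma$ on one test at a time, keeping the subspace of $V_0$ which passes the tests so far. Call a step *active* if, before it, this subspace contains a pair $({\bf a},{\bf b})$ with at least $\delta\ell/2$ disagreements among the unplaced coordinates.

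These disagreements form a fraction at least $\delta\ell/(2t)\ge3\theta$ of the unplaced coordinates. So this pair fails a loop test with probability at least $3\theta$. For an arc test, choose distinct unplaced coordinates $p,p',p''$ uniformly. The equalities
$$a_p=b_{p'},\qquad a_{p''}=b_{p'},\qquad a_{p''}=b_p$$
together imply $a_p=b_p$. Each fails with the same probability as the test, so that probability is at least $\theta$.

Thus every active step lowers the dimension with conditional probability at least $\theta$. If a solution exists, all $N$ steps are active and at most $\theta N/2$ of them lower the dimension. By comparison with a binomial variable, this has probability at most $\exp(-\theta N/8)$.

Altogether, (8) has a solution with ${\bf a}\ne{\bf b}$ with probability at most $\exp(-c_0n)$, where $c_0>0$ depends only on $\varepsilon$ and $\delta$. Take $e=\lfloor c_1n\rfloor$, with $0<c_1\le\gamma$ so small that $\binom ne^2\le\exp(c_0n/2)$. A union bound over the two sequences completes the proof. ∎

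We can now give the characterization.

**Theorem 2.3.** *Let $C$ run through a sequence of linear codes with $n\to\infty$ and $d_H\ge\delta n$, where $\delta>0$ is fixed. The fields may vary. The following are equivalent.*

*(a) For some $c>0$ and all large $n$, all but an $\exp(-cn)$ fraction of the orderings have $d_{insdel}\ge cn$.*

*(b) For some $c>0$, at least an $\exp(-o(n))$ fraction of the orderings have $d_{insdel}\ge cn$.*

*(c) $\operatorname{ex}_\varepsilon(C)=o(n)$ for every sufficiently small fixed $\varepsilon>0$.*

*(d) $\operatorname{ex}_\varepsilon(C)=o(n)$ for some fixed $\varepsilon\in(0,\delta)$.*

*Proof.* Clearly (a) implies (b), and (c) implies (d). By Theorem 2.2, (d) implies (a).

Assume (b), and let $0<\varepsilon<c/2$. Suppose that $\operatorname{ex}_\varepsilon(C)\ge\gamma n$ infinitely often, for some $\gamma>0$. For these codes, remove the last $\lfloor\varepsilon n\rfloor$ positions of $C^\sigma$. By Theorem 2.1 and (2), the punctured code has $\nu\ge2$ except with probability $\exp(-\Omega(\gamma^2n))$. Then (1) gives $d_{insdel}(C^\sigma)\le2\varepsilon n+2<cn$, contradicting (b). Hence (c) holds. ∎

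**Corollary 2.1.** *Property (a) is preserved by multiplying coordinates by nonzero scalars, by extending the fields, and by taking direct sums of two sequences with property (a) whose lengths are within a constant factor.*

*Proof.* The first two operations preserve $d_H$ and all dimensions in Definition 2.1. For direct sums these dimensions add, so $\operatorname{ex}_\varepsilon$ is subadditive, and $d_H$ remains linear. Apply condition (c). ∎

## III. Insdel distances from Hamming distances

Let $f(x)=\frac1n\mathbb E\dim C(X)$, where $X\subset[n]$ has density $x$. This is the normalized uncertainty about a codeword after random erasures at rate $x$. We have $f(0)=0$ and $f(1)=R$. Differentiating gives the standard identity (compare [16])
$$f'(x)=\frac1n\sum_{i=1}^n\Pr\big(i\in\operatorname{supp}C(X\cup\{i\})\big).$$
Hence $f$ is convex, $0\le f'\le1$, and
$$xf'(x)=\tfrac1n\,\mathbb E|\operatorname{supp}C(X)|.\tag{9}$$
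The *erasure threshold* of a sequence of codes is the supremum of the $x$ for which $f(x)\to0$.

**Lemma 3.1.** *Every linear code of length $n$ and rate $R$ satisfies $\operatorname{ex}(C)\le2nf(R)$.*

*Proof.* The map $({\bf a},{\bf b})\mapsto{\bf a}-{\bf b}$ sends $P_W(X,Y)$ into $C(X\cup Y)$. Its kernel is isomorphic to the subcode of $C|_W$ supported in $X\cap Y$. With $u=w(2x-x^2)$ and $v=wx^2$, it follows that
$$\tfrac1n\mathbb E\dim P_W(X,Y)\le L(f):=f(u)+f(1-w+v)-f(1-w).$$
Put $g=\max\{f-f(R),0\}$. Since $g\le f\le g+f(R)$, it suffices to prove $L(g)\le v$.

The function $g$ is convex, has slopes in $[0,1]$, and vanishes on $[0,R]$. Thus $r=g(1)\le\min\{R,1-R\}\le1/2$. If $u\le R$ or $r=0$, the inequality is immediate.

Otherwise $w\ge u>R\ge r>0$. By convexity, $g$ is an average, with respect to a probability measure, of the functions
$$g_\tau(y)=s\max\{y-\tau,0\},\qquad s=\frac r{1-\tau},\qquad R\le\tau<1.$$
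Since $L$ is linear, we check each $g_\tau$. Note that $r\le\tau$. If $\tau\ge u$, convexity gives $L(g_\tau)\le x^2r\le v$. For $\tau<u$ there are three cases.

If $\tau\le1-w$, then
$$L(g_\tau)-v=s(2wx-\tau)-wx^2\le s(sw-\tau)\le s(r-\tau)\le0.$$

If $1-w<\tau\le1-w+v$, then
$$L(g_\tau)-v=s(2wx+1-w-2\tau)-wx^2.$$
For $s\le1$ this is at most $s(1-2\tau-(1-s)w)\le s(r-\tau)\le0$. For $s>1$ it is at most its value at $x=1$, which is $(s-1)w+s(1-2\tau)\le2r-1\le0$.

If $\tau>1-w+v$, then
$$L(g_\tau)-v=2swx-(1+s)wx^2-s\tau\le s\Big(\frac s{1+s}-\tau\Big)=\frac{s(r-\tau)}{1+s}\le0.\qquad∎$$

**Theorem 3.1.** *For each $\eta\in(0,1)$ there are $\gamma,c>0$ and $n_0$ such that the following holds over every finite field. Let $C$ have length $n\ge n_0$, rate $R\le1-\eta$, distance $d_H\ge\eta n$, and $f(R+\eta)\le\gamma$. Then all but an $\exp(-cn)$ fraction of its orderings have $d_{insdel}\ge cn$.*

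*In particular, a sequence with $d_H=\Omega(n)$ whose limiting rate is below its erasure threshold has property (a).*

*Proof.* Put $\varepsilon=\eta/2$ and puncture a uniform set $T$ of size $t=\lfloor\varepsilon n\rfloor<d_H$. The dimension remains $k$. By Lemma 3.1, the excess of the punctured code is at most $2\mathbb E_X\dim C(T\cup X)$, where $X$ has density $k/(n-t)$ in $[n]\setminus T$.

The set $T\cup X$ is uniform given its size. Its size has mean $k+t\le(R+\eta)n$ and standard deviation $O(\sqrt n)$. Therefore
$$\operatorname{ex}_\varepsilon(C)\le2nf(R+\eta)+O(\sqrt n).$$
Apply Theorem 2.2 with $\delta=\eta$. ∎

**Theorem 3.2.** *For each $\eta>0$ there are $c>0$ and $n_0$ such that the following holds for every prime power $q$. If a linear $[n,k,d_H]_q$ code with $n\ge n_0$ and $1\le k<n$ satisfies*
$$\frac q{q-1}\,d_H\ge\frac{k^2}{n-k}+\eta n,$$
*then all but an $\exp(-cn)$ fraction of its orderings have $d_{insdel}\ge cn$.*

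*Proof.* Put $\delta^*=\frac{q\,d_H}{(q-1)n}\le2$. The hypothesis forces $\eta\le2$, $R<3/4$ and $d_H\ge\eta n/2$. For $p=R+\eta/24<1$,
$$\delta^*(1-p)-Rp=\delta^*(1-R)-R^2-\frac\eta{24}(\delta^*+R)\ge\frac\eta8.\tag{10}$$

Let $\gamma$ be the constant of Theorem 3.1 for $\eta/24$, and suppose that $f(p)>\gamma$. By (2), a set $X$ of density $p$ has $\dim C(X)\ge\gamma n/2$ with probability $1-o(1)$. Averaging the weights of its words shows that a subcode of dimension $j$ has support of size at least $(1-q^{-j})\delta^*n$. Thus (9) gives $pf'(p)\ge\delta^*-o(1)$.

Convexity gives $R=f(1)\ge(1-p)f'(p)$. Hence $Rp\ge(1-p)\delta^*-o(1)$, which contradicts (10) for large $n$. So $f(p)\le\gamma$, and Theorem 3.1 applies. ∎

For example, every binary linear family of rate $1/10$ and relative distance greater than $1/180$ becomes asymptotically good for insertions and deletions after reordering. At rate $1/4$, relative distance greater than $1/24$ suffices. This includes the Justesen codes of each fixed rate at most $1/4$, whose relative distance is asymptotically at least $0.11(1-2R)$ [17].

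For MDS codes the condition holds at every fixed rate below $1/2$. In particular it covers full-length Reed-Solomon codes of these rates, whereas the bound for them in [11] requires $k=o(q/\log^2q)$.

## IV. Discussion on coordinate-orderings

We now show that the thresholds in Section III cannot be improved by choosing the ordering carefully.

**Proposition 4.1.** *Let $C$ be a linear $[n,k]_q$ code whose support has size $u$. Suppose that every set $S$ of $k$ coordinates in the support has $\dim C|_S\ge k-\Delta$. If*
$$\frac{ku}n>u-k+\Delta+5\sqrt n,$$
*then $d_{insdel}(C^\sigma)\le4\sqrt n$ for every ordering $\sigma$.*

*Proof.* Fix the ordering and place the positions on a circle. By averaging over the $u$ starting points in the support, some cyclic interval $I$ contains exactly $k$ support positions and has length at most $kn/u$. We have
$$\dim P_I\ge(k-\Delta)+(2k-u).$$

Unroll $I$ on a line, and let $N_s$ count the pairs of its support positions at distance $s$. Put $L=\lceil\sqrt n\rceil$. Apply the Cauchy-Schwarz inequality to the numbers of these positions in all windows of length $L$ meeting $I$. As in van der Corput's inequality, this gives
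$$Lk+2\sum_{s=1}^{L-1}(L-s)N_s\ge\frac{L^2k^2}{|I|+L}.$$
Hence some $1\le s<\sqrt n$ has
$$N_s\ge\frac{k^2}{|I|+L}-\frac kL\ge\frac{ku}n-L-\sqrt n.$$

The set $I$ consists of at most two ordinary intervals. Within each, impose the equations $a_i=b_{i+s}$ on $P_I$. At most $2k-N_s$ of them involve a support position, and the others are trivial. The solution space therefore has dimension at least $k-u-\Delta+N_s>2s$.

Solutions with ${\bf a}={\bf b}$ have period $s$ on each interval, so they form a space of dimension at most $2s$. Thus two distinct codewords have a common subsequence of length at least $n-2s$. ∎

**Corollary 4.1.** *In each of the following cases there is a sequence of linear codes of limiting rate $R\in(0,1)$ for which every ordering has $d_{insdel}\le4\sqrt n$.*

*1) Over fields of size $q\ge n$, with any prescribed relative distance $\delta$ satisfying $0<\delta<R^2/(1-R)$ and $\delta\le1-R$.*

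*2) Over any fixed finite field, with $d_H=\Omega(n)$ and any prescribed erasure threshold $p$ satisfying $0<p<R\le1-p$.*

*Proof.* Let $k=\lfloor Rn\rfloor$. For 1), append zero coordinates to a Reed-Solomon code of dimension $k$ and length $u=\lfloor(R+\delta)n\rfloor$. Here $\Delta=0$, and Proposition 4.1 applies because $R(R+\delta)>\delta$.

For 2), append zero coordinates to the code generated by a random $k\times u$ matrix, where $u=\lfloor Rn/(1-p)\rfloor$. With high probability it has dimension $k$ and linear Hamming distance, by the Gilbert-Varshamov argument.

A random square matrix has corank at least $j$ with probability at most $4q^{-j^2}$, by a union bound over $j$-dimensional subspaces. A further union bound over the sets $S$ allows $\Delta=2\sqrt n$. If $X$ contains $z$ support positions, it follows that $\dim C(X)=\max\{z-u+k,0\}+O(\sqrt n)$. Thus the erasure threshold is $p$. Finally, $ku/n-(u-k)=(R-p)u+O(1)$, so Proposition 4.1 applies. ∎

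Thus Theorem 3.1 is sharp in terms of rate and erasure threshold over every field. Theorem 3.2 is sharp in terms of rate and distance over growing fields.

For an individual family the excess carries more information than these parameters. The construction in 2), used with $(R,p)=(0.01,0.02)$ and $(0.4,0.6)$, gives two sequences covered by Theorem 3.1. Their direct sum, with equal lengths, has rate $0.205$ and erasure threshold $0.02$. It still has property (a), by Corollary 2.1.

Our results conflict with the bound $d_{insdel}\le\max\{2(d_r-2r+2),2\}$ stated in [9, Corollary 2.4], where $d_r$ is the $r$-th generalized Hamming weight. Indeed, the first of these two sequences has $d_k<2k$. That bound does not hold in general, because removing zero coordinates can lower the insdel distance.

For a small example, insert a zero between every two consecutive coordinates of the $[7,4,3]$ Hamming code. Then $d_4=7$, so the bound would give $2$. However, each equation $a_i=b_{i+1}$ now forces both sides to vanish. Two codewords with a common subsequence of length $n-1$ can thus differ only at the two ends of the shifted interval, and so they are equal. Hence $d_{insdel}\ge4$.

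## V. Conclusion and open problems

For linear codes with linear Hamming distance, the excess after a small random puncturing decides whether almost all orderings correct a linear number of insertions and deletions. Over growing fields, the relative distance needed to guarantee a good ordering at rate $R<1/2$ has the exact threshold $R^2/(1-R)$. The following problems remain.

1) Theorem 2.3 does not exclude an exponentially small set of good orderings when condition (c) fails. Which codes have such exceptional orderings?

2) What is the exact threshold in Theorem 3.2 for binary codes, and what is the best constant $c$?

3) Can good orderings be found deterministically for the codes of Theorem 3.2? For which of them is there an efficient decoder?
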